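# Heated Boltzmann Exploration: Regret versus Offline Evaluation in Heavy-Tailed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a Boltzmann policy can have low regret and also leave a log on which inverse propensity weighting (IPW) is accurate, when rewards have only a finite $p$-th moment, $p\in(1,2]$. Heavy Boltzmann exploration (H-BE) was proposed for this purpose. We show that on its logs, IPW with exact propensities converges to the wrong value. We then determine the best that any retuning can achieve. Consider softmax policies with a monotone per-arm score and an arbitrary temperature schedule, on $K$ arms over $T$ rounds. Under a worst-case regret budget $R$, the optimal $\ell_1$ loss of IPW is
$$\Theta\left(\Big(\frac{T\log K}{R^2\log(T/R)}\Big)^{1-\frac1p}\right),$$
for $R$ from essentially the minimax regret up to order $T/K$. Unrestricted policies achieve $\Theta(R^{-(1-1/p)})$. Our optimal policy *raises* its temperature over time. For $p=2$ and minimax regret this is decisive: IPW is inconsistent under every constant or decreasing temperature, whereas heating attains the optimal loss $\Theta(1/\sqrt{\log T})$.

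## 1 INTRODUCTION

A bandit algorithm used for recommendation or advertising has two jobs. It must earn reward, and it must produce data on which other policies can later be evaluated. Softmax policies are a popular choice for both, since their action probabilities are explicit and positive. These two properties make inverse propensity weighting (IPW) (Horvitz and Thompson, 1952) computable and unbiased.

Park, Cho and Lee (2026) carried this approach to heavy-tailed rewards. Their policy, H-BE, applies a softmax to optimistic truncated means, with inverse temperature proportional to the round number. They give a minimax regret bound and an $\ell_1$ loss bound for IPW. The second bound assumes that the logged propensities are bounded away from zero, and this is not verified for H-BE. We therefore ask: *can any choice of estimator, bonus and temperature give a Boltzmann policy both guarantees?*

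The obstacle is that each arm's score is computed without knowing how good the best arm is. An inferior arm stays visible in the log only while its score is close to the leader's. It must therefore spread its pulls over every level at which the leader might settle. We make this cost exact. Our contributions are as follows.

- On H-BE logs, the IPW estimate of the uniform policy's value converges to $\mu_1/K$, as if every suboptimal arm paid zero (Theorem 2).
- We introduce heated Boltzmann exploration (Heat-BE), which has minimax regret and consistent IPW for every $p\in(1,2]$ (Theorem 3). A matching lower bound holds for all temperature schedules and all doubly robust estimators (Theorem 4).
- Constant temperatures are suboptimal for every $p$. For $p=2$, no cooling schedule combines minimax regret with consistent IPW (Theorem 5).

## 2 PRELIMINARIES

There are $K\ge2$ arms and $T$ rounds. The $n$-th pull of arm $i$ returns $X_{in}$. These variables are independent, and those of arm $i$ have law $\mathcal D_i$ and mean $\mu_i$. Arm 1 is optimal and $\Delta_i:=\mu_1-\mu_i$.

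In round $t$ the learner pulls $I_t$ and receives $r_t$. We write $\mathcal F_t$ for the history, $\pi_{ti}:=\mathbb P(I_t=i\mid\mathcal F_{t-1})$, and $n_i(t)$ for the number of pulls of arm $i$ before round $t$. Throughout, $\gamma:=1-1/p$.

**Assumption 1** (Bubeck et al., 2013)**.** *For some $p\in(1,2]$, every arm satisfies $\mathbb E|X_{i1}|^p\le\nu$.*

We take $\nu=1$, since regret and loss both scale with $\nu^{1/p}$. As in Park et al. (2026), the target policy is uniform. Its value and the IPW estimator are
$$V:=\frac1K\sum_{i=1}^K\mu_i,\qquad \hat V:=\frac1T\sum_{t=1}^T\frac{r_t}{K\pi_{t,I_t}}.$$
A doubly robust (DR) estimator replaces the $t$-th summand by $\frac1K\sum_i f_{ti}+(r_t-f_{t,I_t})/(K\pi_{t,I_t})$, for integrable $\mathcal F_{t-1}$-measurable $f_{ti}$. With suprema over all instances satisfying Assumption 1, a policy has
$$\mathrm{Reg}:=\sup\ \mathbb E\sum_{t=1}^T\Delta_{I_t},\qquad \mathrm{Loss}:=\sup\ \mathbb E|\hat V-V|.$$
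The minimax regret is of order $K^\gamma T^{1/p}$ (Bubeck et al., 2013; Wei and Srivastava, 2020).

**Definition 1** (Boltzmann policy)**.** *A Boltzmann policy consists of functions $U_n:\mathbb R^n\to\mathbb R$, $n\ge0$, and numbers $\eta_t\ge0$. All of them may depend on $K$, $T$ and $p$. After optionally pulling each arm once, the policy samples from*
$$\pi_{ti}\propto\exp(\eta_ts_{ti}),\qquad s_{ti}:=v_i(n_i(t)),\qquad v_i(n):=U_n(X_{i1},\dots,X_{in}).$$
*We require that $u_x(n):=U_n(x,\dots,x)$ be nonincreasing in $n$ for each $x\in[-1,0]$.*

The requirement says that an arm which keeps returning the same nonpositive reward never gains score. It holds for the empirical mean, median-of-means, Catoni's estimator, and truncated means with nondecreasing thresholds, each combined with any nonincreasing bonus. The schedule $\eta_t$ is unrestricted.

H-BE is the Boltzmann policy with $\eta_t=t/\alpha$, where $\alpha=c^{1/\gamma}$ for a tuning constant $c$, and
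$$v_i(n)=\frac1n\sum_{k\le n}X_{ik}\mathbf 1\{|X_{ik}|\le b(n)\}+\beta(n).$$
Here $b(n)=(n/(2\log_+\frac T{Kn}))^{1/p}$, $\beta(n)=(c\,2^{1/(p-1)}\log_+(\frac T{Kn})/n)^\gamma$, and $\log_+=\max\{1,\log\}$.

## 3 RELATED WORK

**Boltzmann Exploration.** Cesa-Bianchi et al. (2017) showed that a softmax over empirical means has suboptimal regret under monotone schedules. They repaired it with arm-specific noise scales, which gives up the closed form. Maillard sampling (Bian and Jun, 2022) keeps a closed form under sub-Gaussian noise, and H-BE does so under heavy tails. Both are motivated by offline evaluation. To our knowledge, the best IPW loss of Boltzmann policies under a regret budget has not been studied, even for bounded rewards.

**Regret versus Estimation.** Erraqabi et al. (2017) and Simchi-Levi and Wang (2023) study this trade-off over unrestricted policies. The latter obtain an error of order $R^{-1/2}$ using forced exploration. Our Proposition 7 is a routine heavy-tailed version of their result and serves as a benchmark. Hadad et al. (2021) observed that decaying propensities destabilize IPW, and they reweight the rounds to compensate. Douglas et al. (2026) design static logging policies for IPW and tune softmax policies by simulation. Chen and Lu (2026) prove a different trade-off, between regret and the variability of pull counts.

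**Table 1:** Worst-case IPW loss at regret $O(T^{1/p})$, for fixed $K$.

| Logging policy | $p<2$ | $p=2$ |
|---|---|---|
| H-BE | $\Theta(1)$ | $\Theta(1)$ |
| Best Boltzmann, constant temperature | $\Theta\big((T^{2/p-1})^{-\gamma}\big)$ | $\Theta(1)$ |
| Best Boltzmann, cooling | between the adjacent rows | $\Theta(1)$ |
| Best Boltzmann, any schedule (Heat-BE) | $\Theta\big((T^{2/p-1}\log T)^{-\gamma}\big)$ | $\Theta\big((\log T)^{-1/2}\big)$ |
| Best unrestricted policy | $\Theta(T^{-\gamma/p})$ | $\Theta(T^{-1/4})$ |

## 4 PROPOSED METHOD

### 4.1 Algorithm

Heat-BE has two main features. Its scores follow an optimistic index, but they can only fall, and only by a small step per pull. Its temperature doubles over the horizon.

> **Algorithm 1** Heated Boltzmann Exploration (Heat-BE)
>
> **Require:** $T,K,p,\varepsilon$. Set $b=\varepsilon^{-1/(p-1)}$ and $\rho=\varepsilon T/K$.
>
> **Initialize:** $s_i=1$, $n_i=0$ and $S_i=0$ for every arm.
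>
> **For** $t=1,\dots,T$:
> 1. Set $\tau_t=(1+t/T)\,\varepsilon/\log K$.
> 2. Sample $i=I_t$ with $\pi_{ti}\propto\exp(s_i/\tau_t)$ and observe $r_t$.
> 3. Update $n_i\leftarrow n_i+1$ and $S_i\leftarrow S_i+r_t\mathbf 1\{|r_t|\le b\}$.
> 4. Update $s_i\leftarrow\max\big\{s_i-1/\rho,\ \min\{s_i,\ (S_i+\rho)/n_i\}\big\}$.

This is a Boltzmann policy with $\eta_t=1/\tau_t$. The truncation follows Bubeck et al. (2013). A horizon-dependent bonus proportional to $1/n$ was used by Simchi-Levi et al. (2022) to control regret tails.

### 4.2 Main Results

We first identify what IPW estimates on the logs of H-BE.

**Theorem 2** (IPW limit under H-BE)**.** *Fix $c>1$ and an instance that satisfies Assumption 1 and has a unique optimal arm. Under H-BE, $\hat V\to\mu_1/K$ in probability as $T\to\infty$.*

Appendix B gives the proof. The estimator is unbiased apart from the first $K$ rounds, but the contribution of the suboptimal arms is carried by events of vanishing probability. Heat-BE removes this failure.

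**Theorem 3** (Upper bound)**.** *Let $(4K/T)^\gamma\le\varepsilon\le1/2$ and $\kappa:=K\log K/(\varepsilon^2T)$. Heat-BE satisfies*
$$\mathrm{Reg}\le41\,\varepsilon T,\qquad \mathrm{Loss}\le8\Big(\frac{e^\kappa-1}{K\log(1/\varepsilon)}\Big)^{\gamma}.$$
*With the constant temperature $\varepsilon/\log K$, the same bounds hold with $\log(1/\varepsilon)$ replaced by 1.*

Appendix C gives the proof. The choice $\varepsilon=(4K/T)^\gamma$ yields the minimax regret $82K^\gamma T^{1/p}$. It also gives $\kappa\le\frac14\log K$, so the loss vanishes as $T/K\to\infty$.

In the next two theorems, $c_0>0$ is a universal constant.

**Theorem 4** (Lower bound for every schedule)**.** *Let $\sqrt{KT}\le R\le10^{-5}T$. Every Boltzmann policy with $\mathrm{Reg}\le R$ satisfies*
$$\mathrm{Loss}\ge c_0\Big(\frac{T\log K}{R^2\log(KT/R)}\Big)^{\gamma}.$$
*The same bound holds for every DR estimator, including the one that uses the true means.*

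**Theorem 5** (Lower bound without heating)**.** *Under the hypotheses of Theorem 4:*

*(a) if $\eta_t$ is constant, then $\mathrm{Loss}\ge c_0(T/R^2)^\gamma$;*

*(b) if $\eta_t$ is nondecreasing, then $\mathrm{Loss}\ge c_0\sqrt T/R$.*

The proofs are in Appendices D and E. For $p=2$ and $R=C\sqrt{KT}$, part (b) gives a loss of at least $c_0/(C\sqrt K)$, however long the horizon. Thus a constant or decreasing temperature can combine minimax regret with consistent IPW if and only if $p<2$.

Taking $\varepsilon=R/(41T)$ in Theorem 3, and using $e^\kappa-1\le2\kappa$ for $\kappa\le1$, matches Theorem 4.

**Corollary 6** (Boltzmann frontier)**.** *Suppose $\max\{82K^\gamma T^{1/p},\,41\sqrt{KT\log K}\}\le R\le T/\max\{K,10^5\}$. Up to universal constants, the smallest loss of a Boltzmann policy with $\mathrm{Reg}\le R$ is*
$$\Big(\frac{T\log K}{R^2\log(T/R)}\Big)^{\gamma}.$$

The following benchmark is proved in Appendix F.

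**Proposition 7** (Unrestricted frontier)**.** *Let $164K^\gamma T^{1/p}\le R\le T$. Among all policies with positive propensities and $\mathrm{Reg}\le R$, the smallest loss is $\Theta(R^{-\gamma})$.*

A budget $R$ thus buys order $R$ effective samples in general. A Boltzmann policy obtains only a fraction of order $(R/T)\log_K(T/R)$ of them.

## 5 PROPENSITY ANALYSIS

The proofs rest on three lemmas, which are proved in Appendix G. The first explains why heating helps. Score updates raise an expected inverse propensity by a bounded amount per round. Raising the temperature replaces it by a power smaller than one.

**Lemma 8** (Inverse propensities)**.** *In the setting of Theorem 3, let $A:=(e^\kappa-1)T/K$. For all $t$ and $i$, Heat-BE satisfies $\mathbb E[1/(K\pi_{ti})]\le4A/\log(1/\varepsilon)$. With constant temperature the bound is $2A$.*

The second lemma shows that low regret forces arms with nearby means to have well-separated scores.

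**Lemma 9** (Separation)**.** *Assume the hypotheses of Theorem 4, and put $\delta:=128R/T$ and $n_0:=\lfloor T/(8K)\rfloor$. Let $x,\,x-\delta\in[-1,0]$. Every set of at least $T/10$ rounds in $(T/4,T]$ contains a round $t$ with*
$$\eta_t\big(u_x(t-\lceil T/8\rceil)-u_{x-\delta}(n_0)\big)>\log K.$$

The third converts small propensities into loss. For $M\ge2$, let $\mathcal Q_M$ be the law of $-\frac12-\frac12M^{1/p}\zeta$ with $\zeta\sim\mathrm{Bernoulli}(1/M)$. It satisfies Assumption 1 by Minkowski's inequality.

**Lemma 10** (Small propensities force loss)**.** *Let $M:=KdT\ge2$ for some $d>0$. Suppose that arm 1 pays a constant in $[-\frac14,0]$ and that all propensities are positive for $t>T/4$. Suppose also that*
$$G:=\#\{(t,i):t>T/4,\ i\ge2,\ \pi_{ti}\le d\}\quad\text{satisfies}\quad\mathbb EG\ge(K-1)T/20.$$

*(a) If arms $2,\dots,K$ have law $\mathcal Q_M$, every DR estimator has expected absolute error at least $M^{-\gamma}/128000$.*

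*(b) If they pay the constant $-\frac12$ and $Kd\le\frac12$, then $\mathbb E|\hat V-V|\ge M^{-1/2}/128000$.*

### 5.1 Proof Sketch of Theorem 4

Let the best arm pay one of $J\asymp T/R$ constants spaced $\delta$ apart. By Lemma 9, the corresponding logits are at least $\log K$ apart.

A poor arm has propensity above $d$ only while its logit is within $\log(1/d)$ of the leader's. Each value of its score therefore serves about $\log(1/d)/\log K$ of the $J$ instances. It can afford $O(R/K)$ pulls, and its score sequence has the same law in all the instances. Hence some instance has only
$$O\Big(\frac RK\cdot\frac RT\cdot\frac{\log(1/d)}{\log K}\Big)$$
late pulls at propensity above $d$. When this is much smaller than $dT$, a constant fraction of the propensities are at most $d$, and Lemma 10 applies.

**Remark.** At a constant temperature, a score whose logit is $k$ units above the threshold is left after about $e^{-k}/d$ rounds. Only $O(1)$ of the $\log(1/d)$ available units then contribute much time. Heating moves the threshold through a constant fraction of them. This is the logarithmic gap between Theorems 4 and 5.

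## 6 CONCLUSION

Exact propensities do not by themselves make a log usable for IPW. We determined how accurate IPW can be for Boltzmann policies at a given regret, and showed that a rising temperature attains the optimum. When the softmax form is not required, mixing in uniform exploration is better still.

The lower bounds do not cover data-dependent temperatures, or scores that depend directly on $t$ or on other arms. Nor do they cover estimators that exploit stationarity by pooling or reweighting rounds. For $p<2$, the best cooling schedule is determined only up to a logarithmic factor. We have not optimized constants and report no experiments.

---

# Supplementary Materials

## A Auxiliary Lemmas

The first three results are classical. The fourth is proved in Appendix G.4.

**Lemma 11** (von Bahr and Esseen, 1965)**.** *Martingale differences $\xi_t$ satisfy $\mathbb E|\sum_t\xi_t|^p\le2\sum_t\mathbb E|\xi_t|^p$ for $p\in[1,2]$.*

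**Lemma 12** (Kingman, 1962)**.** *Let $W_n$ be a random walk from 0 whose i.i.d. steps have mean $-y<0$ and variance $\sigma^2$. Then $\mathbb E\sup_{n\ge0}W_n\le\sigma^2/(2y)$.*

**Lemma 13** (Kolmogorov–Rogozin inequality; Rogozin, 1961)**.** *Let $Q(Y,w):=\sup_x\mathbb P(x\le Y\le x+w)$. There is a universal $C$ such that, for i.i.d. $Y_k$ and $w\ge w_0>0$,*
$$Q\Big(\sum_{k\le n}Y_k,\ w\Big)\le\frac{Cw}{w_0\sqrt{n(1-Q(Y_1,w_0))}}.$$

**Lemma 14.** *Let $S_t$ be a martingale from 0 with increments $\xi_t$, and let $a>0$. Suppose that with probability at least $q$,*
$$\sum_{t\le T}\mathbb E\big[\min\{\xi_t^2/a,|\xi_t|\}\mid\mathcal F_{t-1}\big]\ge a.$$
*Then $\mathbb E|S_T|\ge qa/5$.*

Throughout the appendices, $N$ is the total number of pulls of arms $2,\dots,K$.

## B Proof of Theorem 2

Let $\Delta:=\min_{i\ge2}\Delta_i$ and $\ell:=\lceil\log^2T\rceil$. We use the same array $(X_{in})$ for every $T$.

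**Step 1: Suboptimal arms are rarely pulled.** Since $1/p\ge\gamma$, we have $\beta(n)\ge c^\gamma b(n)^{1-p}$. Truncation changes an empirical mean by at most $b(n)^{1-p}\frac1n\sum_{k\le n}|X_{ik}|^p$. Because $c>1$, the strong law gives an almost surely finite $n_*$, not depending on $T$, such that
$$\mu_i-\Delta/8\le v_i(n)\le\mu_i+\Delta/8+2\beta(n)\qquad\text{for all }i\text{ and }n\ge n_*.$$
As $T\to\infty$, we have $\beta(\ell)\to0$, and $\beta(n)\to\infty$ for each fixed $n$. So with probability tending to one, $v_1(n)\ge\mu_1-\Delta/4$ for all $n\ge1$, and $v_i(n)\le\mu_i+\Delta/4$ for all $i\ge2$ and $n\ge\ell$.

On this event, a suboptimal arm with $\ell$ pulls trails arm 1 in score by at least $\Delta/2$. The probability that an arm trailing by this much is pulled in some round $t>\ell$ is at most $K\sum_{t>\ell}e^{-t\Delta/(2\alpha)}\to0$. Hence the event $F$ that every suboptimal arm is pulled at most $\ell$ times has probability tending to one. In particular $\mathbb EN=o(T)$.

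**Step 2: The optimal arm.** The first $K$ rounds are negligible, and
$$\mathbb E\Big|\sum_{t>K}\mathbf 1\{I_t=1\}r_t\Big(\frac1{\pi_{t1}}-1\Big)\Big|\le\sum_{t>K}\mathbb E(1-\pi_{t1})\le\mathbb EN=o(T).$$
Moreover $T^{-1}\sum_{k\le T-N}X_{1k}\to\mu_1$ in probability. So the contribution of arm 1 to $\hat V$ tends to $\mu_1/K$.

**Step 3: A suboptimal arm $i$.** With probability at least $1-1/T$, arm $i$ is never pulled while $\pi_{ti}<T^{-2}$. Let $H:=\#\{t>K:\pi_{ti}\ge T^{-2}\}$. The pulls of arm $i$ in these rounds contribute at most $\mathbb EH/(KT)$ to $\hat V$ in expected absolute value. Since $H\le T$, it suffices to show that $H/T\to0$ in probability.

Fix $a\in(0,1)$, and discard three groups of rounds:

- the $N$ rounds with $I_t\ne1$;
- the rounds with $\pi_{t1}\le\frac12$, whose expected number is at most $2\mathbb EN$;
- the at most $aT+1$ rounds with $I_t=1$ and $n_1(t)<aT$.

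The remaining rounds counted by $H$ have distinct values $n=n_1(t)\ge aT$, and they satisfy $T^{-2}\le\pi_{ti}/\pi_{t1}\le1$. On $F$, each of them therefore has
$$|v_1(n)-v_i(k)|\le w:=\frac{2\alpha\log T}{aT}\qquad\text{for some }1\le k\le\ell.$$
The sequences $v_1$ and $v_i$ are independent, and $a$ is arbitrary. So it is enough to prove
$$\sup_{v\in\mathbb R}\ \mathbb E\,\#\{n\in[aT,T]:|v_1(n)-v|\le w\}=o(T/\ell).\tag{1}$$

Suppose $\mathcal D_1$ is not a point mass. Choose $w_0>0$ with $Q(X_{11},w_0)<1$. Since $b(n)\to\infty$ uniformly over $n\ge aT$, the truncated rewards have $Q(\cdot,w_0)$ bounded away from 1 for large $T$. The event in (1) confines their sum to an interval of length $O(\log T)$. By Lemma 13, the expectation in (1) is $O(\sqrt T\log T)$.

Suppose instead that $\mathcal D_1$ is a point mass. For large $T$ and $n\in[aT,T]$, we have $v_1(n)=\mu_1+\beta(n)$. This decreases by $\Omega(T^{-1-\gamma})$ at each step, so the count is $O(T^\gamma\log T)$. Both cases give (1). □

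## C Proof of Theorem 3

The regret argument follows the decomposition used for MOSS (Audibert and Bubeck, 2009). Put
$$Y_{ik}:=X_{ik}\mathbf 1\{|X_{ik}|\le b\},\qquad m_i:=\mathbb EY_{i1},\qquad g_i(n):=\frac1n\Big(\rho+\sum_{k\le n}Y_{ik}\Big).$$
Assumption 1 and the range of $\varepsilon$ give
$$|m_i|\le1,\qquad|m_i-\mu_i|\le\varepsilon,\qquad\operatorname{Var}Y_{i1}\le b^{2-p}=b\varepsilon,\qquad\rho\ge4b\ge4.$$

**Step 1: Underestimation of the optimal arm.** Let $D:=\sup_{n\ge1}(m_1-g_1(n))_+$. The update rule keeps $s_{t1}\ge m_1-D$ for all $t$.

The event $\{D>y\}$ requires the walk $W_n=\sum_{k\le n}(m_1-Y_{1k}-y)$ to exceed $\rho\ge4b$. By Lemma 12 and Markov's inequality, the walk exceeds $b$ with probability at most $\varepsilon/(2y)$. Its steps are at most $2b$, so it is at most $3b$ when it first does so. The strong Markov property then gives $\mathbb P(D>y)\le(\varepsilon/(2y))^2$. Integrating yields $\mathbb ED\le\varepsilon$.

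**Step 2: Overestimation of the other arms.** Suppose $\Delta_i>16\varepsilon$, and let $O_i:=\sup_{n\ge0}\sum_{k\le n}(Y_{ik}-m_i-\Delta_i/8)$. Lemma 12 gives $\mathbb EO_i\le4b\varepsilon/\Delta_i\le\rho/16$.

For $n\ge k_i:=8(\rho+O_i)/\Delta_i$, we have $g_i(n)\le m_i+\Delta_i/4$. From then on, each pull lowers the score by $1/\rho$ until it is at most $m_i+\Delta_i/4$. The score starts at 1, and $m_i\ge-1$. So at most $k_i+2\rho+1$ pulls occur while $s_{ti}>m_i+\Delta_i/4$.

Since $\Delta_i\le2$, these pulls cost at most $8\rho+\rho/2+4\rho+2\le13\rho$ in expectation. Summing over arms gives $13\varepsilon T$.

**Step 3: The remaining rounds.** In any other round, write $i=I_t$. If $\Delta_i>\max\{16\varepsilon,8D\}$, then
$$s_{t1}-s_{ti}\ge\Delta_i-2\varepsilon-D-\Delta_i/4\ge\Delta_i/2.$$
So every such round has $\Delta_{I_t}\le16\varepsilon+8D+2(\max_js_{tj}-s_{t,I_t})$. The entropy of $\pi_t$ is at most $\log K$, and hence
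$$\max_js_{tj}\le\tau_t\log\sum_je^{s_{tj}/\tau_t}\le\sum_j\pi_{tj}s_{tj}+\tau_t\log K.$$
Both schedules have $\tau_t\log K\le2\varepsilon$. Therefore $\mathrm{Reg}\le(13+16+8+4)\varepsilon T$.

**Step 4: The loss.** Consider any policy with $\mathbb E[1/(K\pi_{ti})]\le z$ for all $t$ and $i$. The summand $\Gamma_t=r_t/(K\pi_{t,I_t})$ has conditional mean $V$. By Jensen's inequality,
$$\mathbb E|\Gamma_t|^p\le\frac1K\sum_i\mathbb E(K\pi_{ti})^{1-p}\le z^{p-1}.$$
Thus $\mathbb E|\Gamma_t-V|^p\le2^pz^{p-1}$, and Lemma 11 gives
$$\mathbb E|\hat V-V|\le T^{-1}(2^{p+1}Tz^{p-1})^{1/p}\le4(z/T)^\gamma.\tag{2}$$
Substituting Lemma 8 and using $4^\gamma\le2$ completes the proof. □

## D Proof of Theorem 4

The hypotheses imply $R\ge K$ and $T\ge10^{10}K$. Let $W_1$ and $W_2$ be the sets of rounds in $(T/4,T/2]$ and $(T/2,3T/4]$. Let $\eta_*$ be a median of $\eta_t$ over $W_1$. Then at least $T/10$ rounds of $W_1$ have $\eta_t\le\eta_*$, and at least $T/10$ have $\eta_t\ge\eta_*$.

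**Step 1: A ladder of scores.** Set $J:=\lfloor1/(4\delta)\rfloor\ge T/(1024R)$. For $0\le j\le J$, set $x_j:=-j\delta$ and $h_j:=u_{x_j}(n_0)$. Fix $j<J$.

Apply Lemma 9 with $x=x_j$ to the rounds of $W_1$ with $\eta_t\le\eta_*$. These rounds satisfy $t-\lceil T/8\rceil\ge n_0$. By monotonicity of $u_{x_j}$, we get $\eta_*>0$ and
$$\eta_*(h_j-h_{j+1})>\log K.\tag{3}$$
Apply the lemma again to the rounds $t\ge3T/4+\lceil T/8\rceil$. Together with monotonicity, this gives
$$h_{j+1}<u_{x_j}(n)\le h_j\qquad\text{for }n_0\le n\le3T/4.\tag{4}$$

**Step 2: The instances.** In instance $j\in\{0,\dots,J-1\}$, arm 1 pays the constant $x_j$. The other arms share a law with mean at most $-\frac12$, which does not depend on $j$. All gaps are at least $\frac14$, so $\mathbb E_jN\le4R$.

Let $\bar n:=1600R/K$. Call a round $t\in W_1\cup W_2$ *regular* if
$$\pi_{t1}>\tfrac12,\qquad n_1(t)\ge n_0,\qquad n_2(t)\le\bar n.$$

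- The first condition fails in at most $2\mathbb E_jN\le8R$ rounds in expectation.
- Failure of the second implies $N\ge T/8$, which has probability at most $32R/T$.
- By symmetry of arms $2,\dots,K$, the third fails with probability at most $4R/((K-1)\bar n)\le1/200$.

Hence
$$\mathbb E_j\#\{\text{irregular rounds}\}\le40R+T/200\le T/100.\tag{5}$$
In a regular round, (4) gives $h_{j+1}<s_{t1}\le h_j$. We also have $s_{t2}<s_{t1}$ and
$$\tfrac12e^{-\eta_t(s_{t1}-s_{t2})}\le\pi_{t2}\le e^{-\eta_t(s_{t1}-s_{t2})}.\tag{6}$$

**Step 3: Score bands.** Fix $d\in(0,1)$ and put $\Lambda:=\log(1/d)$. Call a round *covered* if $\pi_{t2}>d$. By (6), in instance $j$,
$$t\text{ regular and covered},\ \ \eta_t\ge\eta_*\quad\Longrightarrow\quad s_{t2}\in B_j:=(h_{j+1}-\Lambda/\eta_*,\ h_j).\tag{7}$$
Since $h_j$ is decreasing, the indices $j$ whose band contains a given $v$ form a run $j_1,\dots,j_2$, possibly empty. By (3),
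$$0<\eta_*(h_j-v)<\Lambda-(j-j_1-1)\log K\qquad\text{for }j_1<j\le j_2.\tag{8}$$
So $v$ lies in at most $2+\Lambda/\log K$ bands. We also record that
$$(\bar n+1)/J\le2\cdot10^6R^2/(KT).\tag{9}$$

**Step 4: Counting.** Set
$$\lambda:=\frac{\log(KT/R)}{\log K}\ge1,\qquad d:=\frac{10^9\lambda R^2}{KT^2},\qquad M:=KdT,$$
and give arms $2,\dots,K$ the law $\mathcal Q_M$. If $d\ge1$, the hypothesis of Lemma 10 holds trivially. Otherwise $0<\Lambda\le2\lambda\log K$.

Let $Z$ count the regular covered rounds of $W_1$ with $\eta_t\ge\eta_*$. Whether round $t$ is counted is determined by $\mathcal F_{t-1}$. In each counted round, arm 2 is pulled with probability above $d$, and distinct pulls have distinct values of $n_2(t)$. By (7),
$$d\,\mathbb E_jZ\le\sum_{0\le n\le\bar n}\mathbb P(v_2(n)\in B_j).$$
The law of $v_2$ does not depend on $j$. Averaging over $j$ and using (8) and (9),
$$\frac1J\sum_j\mathbb E_jZ\le\frac{4\lambda(\bar n+1)}{Jd}\le\frac T{100}.$$

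Choose $j$ with $\mathbb E_jZ\le T/100$. By (5), the expected number of uncovered rounds in $W_1$ is at least $T/10-2T/100\ge T/20$. By symmetry of the arms, $\mathbb E_jG\ge(K-1)T/20$. Lemma 10(a), with $M=10^9\lambda R^2/T$, proves the theorem. □

## E Proof of Theorem 5

Take $\eta_*:=\eta_{\lfloor T/2\rfloor}$, so that $\eta_t\le\eta_*$ on $W_1$ and $\eta_t\ge\eta_*$ on $W_2$. Steps 1–3 of Appendix D remain valid with this choice. Set $d:=10^9R^2/(KT^2)$ and $M:=KdT$, and note that $Kd\le\frac12$. Arms $2,\dots,K$ have law $\mathcal Q_M$ in part (a), and pay the constant $-\frac12$ in part (b).

**Step 1: Time spent in a band.** Let $Z_j$ count the regular covered rounds of $W_1$ with $s_{t2}\in B_j$. In such a round, (6) gives
$$1/\pi_{t2}\le\min\{1/d,\ 2e^{\eta_*(h_j-s_{t2})}\}.$$
Since $\mathbb E[\mathbf 1\{I_t=2\}/\pi_{t2}\mid\mathcal F_{t-1}]=1$, it follows that
$$\mathbb E_jZ_j\le\sum_{0\le n\le\bar n}\mathbb E\Big[\mathbf 1\{v_2(n)\in B_j\}\min\{1/d,\ 2e^{\eta_*(h_j-v_2(n))}\}\Big].$$
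Sum the bracket over $j$. The term $j_1$ is at most $1/d$. By (8), the other terms total at most $(2/d)\sum_{k\ge0}K^{-k}\le4/d$. Hence, by (9), some $j$ satisfies
$$\mathbb E_jZ_j\le\frac{5(\bar n+1)}{Jd}\le\frac T{100}.$$

**Step 2: Many rounds are uncovered.** We claim that on every trajectory, either $W_2$ has no regular covered round, or $Z_j$ counts every regular covered round of $W_1$.

In part (a), the second alternative always holds by (7).

In part (b), suppose that $t'\in W_2$ is regular and covered. Then $s_{t'2}\in B_j$ by (7). Arm 2 pays a constant in $[-1,0]$, so its score never increases. Hence $s_{t2}>h_{j+1}-\Lambda/\eta_*$ throughout $W_1$. Regular rounds also have $s_{t2}<h_j$, which proves the claim.

Each window has at least $T/5$ rounds. By (5), the expected number of uncovered rounds in $W_1\cup W_2$ is therefore at least $T/5-2T/100\ge T/20$. By symmetry, $\mathbb E_jG\ge(K-1)T/20$. Parts (a) and (b) of Lemma 10 give the two bounds. □

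## F Proof of Proposition 7

For the upper bound, pull a uniformly random arm with probability $w=R/(4T)$, independently in each round. In the other rounds, run Heat-BE with $\varepsilon=R/(82T)$, using only its own rounds and observations. The regret is at most $2wT+R/2=R$. Since $1/(K\pi_{ti})\le1/w$, inequality (2) gives $\mathrm{Loss}\le8R^{-\gamma}$.

For the lower bound, set $d=16R/(KT)$ and $M=16R$. Let arm 1 pay zero and give the other arms the law $\mathcal Q_M$. Then $\mathbb EN\le2R$. So at most $2R/d\le(K-1)T/4$ pairs $(t,i)$ with $i\ge2$ have $\pi_{ti}>d$ in expectation. Thus $\mathbb EG\ge(K-1)T/2$, and Lemma 10(a) applies. □

## G Proofs of the Remaining Lemmas

### G.1 Proof of Lemma 8

We have $A\ge\kappa T/K=\log K/\varepsilon^2\ge\max\{e,1/\varepsilon\}$. Fix $i$ and define
$$Z_t:=\frac1{K\pi_{ti}}=\frac1K\sum_je^{(s_{tj}-s_{ti})/\tau_t},\qquad Z_t':=\frac1K\sum_je^{(s_{t+1,j}-s_{t+1,i})/\tau_t}.$$
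Scores never increase, so $Z'_t\le Z_t$ if $I_t\ne i$. If $I_t=i$, then $Z_t'\le e^\kappa Z_t$, because $1/(\rho\tau_t)\le\kappa$. Consequently,
$$\mathbb E[Z'_t\mid\mathcal F_{t-1}]\le Z_t+(e^\kappa-1)\pi_{ti}Z_t=Z_t+A/T.$$
With constant temperature, $Z_{t+1}=Z_t'$ and $Z_1=1$. Hence $\mathbb EZ_t\le1+A\le2A$.

With heating, let $a_t:=\tau_t/\tau_{t+1}\le1-1/(2T)$ for $t<T$. Concavity of $x^{a_t}$ gives $Z_{t+1}\le(Z_t')^{a_t}$, and then
$$\mathbb EZ_{t+1}\le(\mathbb EZ_t+A/T)^{a_t}.$$
Let $z:=4A/\log A\ge1$. Since $\log z\ge\frac12\log A$, we have $z\log z\ge2A$. If $\mathbb EZ_t\le z$, then
$$\log\mathbb EZ_{t+1}\le\Big(1-\frac1{2T}\Big)\log z+\frac A{Tz}\le\log z.$$
By induction from $Z_1=1$, we obtain $\mathbb EZ_t\le z\le4A/\log(1/\varepsilon)$. □

### G.2 Proof of Lemma 9

Let arm 1 pay $x$ and let all other arms pay $x-\delta$. Then $\mathbb EN\le T/128$. So for each $t$, the event $E_t:=\{\sum_{i\ge2}n_i(t)\le T/32\}$ has probability at least $\frac34$.

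On $E_t$, at most $K/4$ of the arms $i\ge2$ have more than $n_0$ pulls. Hence at least $K-1-K/4\ge K/4$ of them have score at least $u_{x-\delta}(n_0)$. Moreover $n_1(t)\ge t-\lceil T/8\rceil$, so $s_{t1}\le u_x(t-\lceil T/8\rceil)$.

Suppose the claimed inequality fails at $t$. On $E_t$, the total weight of arms $2,\dots,K$ is then at least a quarter of the weight of arm 1, so $1-\pi_{t1}\ge\frac15$. Failure in $T/10$ rounds would give
$$\mathbb EN\ge\frac T{10}\cdot\frac34\cdot\frac15>\frac T{128},$$
a contradiction. □

### G.3 Proof of Lemma 10

Since $G\le(K-1)T$, with probability at least $1/40$ we have $G\ge(K-1)T/40\ge KT/80$.

Let $\xi_t$ be the $t$-th summand of the estimator minus $V$. For $t>T/4$ these are martingale differences. We bound from below the contribution of each pair $(t,i)$ counted by $G$ to $\sum_{t>T/4}\mathbb E[\min\{\xi_t^2/a,|\xi_t|\}\mid\mathcal F_{t-1}]$.

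**(a)** Take $a=TM^{-\gamma}/320$. Given $\mathcal F_{t-1}$ and $I_t=i$, the two possible values of $\xi_t$ differ by $M^{1/p}/(2K\pi_{ti})$, and each has probability at least $1/M$. One of them satisfies
$$|\xi_t|\ge\frac{M^{1/p}}{4K\pi_{ti}}\ge\frac{TM^{-\gamma}}4\ge a.$$
So the pair contributes at least $M^{-\gamma}/(4K)$.

**(b)** Take $a=TM^{-1/2}/320$. Here $|V|\le\frac12$ and $K\pi_{ti}\le\frac12$, so $I_t=i$ implies $|\xi_t|\ge1/(4K\pi_{ti})\ge T/(4M)$. The pair contributes at least
$$\frac1{4K}\min\Big\{\frac T{4Ma},1\Big\}\ge\frac{M^{-1/2}}{4K}.$$

In both cases, $KT/80$ pairs contribute at least $a$. By Lemma 14, $S:=\sum_{t>T/4}\xi_t$ satisfies $\mathbb E|S|\ge a/200$.

Let $S':=\sum_{t\le T/4}\xi_t$. Conditional Jensen gives $\mathbb E|S'|\le\mathbb E|S'+S|$, and so $\mathbb E|S|\le2\,\mathbb E|S'+S|$. The expected absolute error is therefore at least $a/(400T)$. □

### G.4 Proof of Lemma 14

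Let $\Psi(y)=y^2/a$ for $|y|\le2a$, and $\Psi(y)=4|y|-4a$ otherwise. This function is convex and continuously differentiable, and $0\le\Psi(y)\le4|y|$. If $|y|\le a$, then $\Psi''=2/a$ on $(y-a,y+a)$, so
$$\Psi(y+\xi)-\Psi(y)-\Psi'(y)\xi\ge\min\{\xi^2/a,|\xi|\}\qquad\text{for all }\xi.$$
Let $\sigma$ be the first $t$ with $|S_t|>a$, or $T$ if there is none. Summing the last inequality up to $\sigma$ and applying Doob's maximal inequality,
$$4\,\mathbb E|S_T|\ge\mathbb E\Psi(S_\sigma)\ge a\Big(q-\mathbb P\big(\max_t|S_t|>a\big)\Big)\ge aq-\mathbb E|S_T|.$$
Rearranging proves the lemma. □
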